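# The information in Viterbi alignments and the limits of adjusted Viterbi training

Claude

*Autonomous unpublished manuscript*

*Viterbi training* estimates the parameters of a hidden Markov model from the counts along a most likely hidden path. Its bias can be corrected analytically, and in simulations the adjusted estimators come close to maximum likelihood. We ask whether some adjustment closes the gap, and show that none does. Consider a model on a finite alphabet with an invertible transition matrix and distinct, positive emission laws. Allow any number of Viterbi passes, with any weights and any bounded number of states, followed by any processing of the scores and counts. We prove that the resulting experiment is locally asymptotically normal. Its information falls short of the Fisher information in every direction except the exponential tilts of the model. Consequently, no free transition or emission probability can be estimated efficiently. The corresponding bound is attained once the decoders may have twice as many states as the model. We prove similar gaps for error exponents of tests and, under Gaussian noise, for estimating equations. The proofs set identities of the max-plus recursion against a rigidity property of the group generated by the forward recursion.

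## 1. Introduction

A hidden Markov model (HMM) consists of an unobserved Markov chain $Y$ on $S=\{1,\dots,K\}$, with transition matrix $\mathbb P$, and observations $X_1,X_2,\dots$. Given $Y$, the observations are independent, and $X_t$ has density $f_l$ when $Y_t=l$.

Two recursions are used to estimate the parameter $\psi$ of such a model. The forward–backward recursion sums over hidden paths. Through the EM algorithm it leads to the maximum likelihood estimator (MLE), which is asymptotically efficient [2, 3]. The Viterbi recursion maximizes over hidden paths. Viterbi training (VT) alternates between finding a best path, or *alignment*, and re-estimating $\psi$ from the counts along it. It is simple and widely used, but in general inconsistent [4, 12].

### 1.1. Adjusting Viterbi training

Lember and Koloydenko [11, 12] proposed to keep the alignment and repair the estimate. They showed that the normalized counts converge, so that the asymptotic bias of a VT step started at the truth is a deterministic function of $\psi$. Their *adjusted Viterbi training* (VA) subtracts this function. The aim was to obtain the statistical quality of EM by the means of VT, and in their simulations VA was only a little less precise than EM.

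VA is one correction among many. One could combine several alignments, perturb the weights, decode with a larger model, or weight the counts optimally. For mixtures, such devices recover the likelihood equations exactly (Example 2). This raises the question behind the whole programme: can *some* adjustment make Viterbi training as precise as maximum likelihood for HMMs?

### 1.2. Contribution of this work

We answer this question for models with invertible $\mathbb P$ and distinct, positive emission densities. First let the alphabet be finite. Give the statistician the scores and counts of *all* Viterbi decoders with at most $M$ states, where $M$ is fixed but arbitrary.

1. These data form a locally asymptotically normal experiment. We call its information matrix $J_M$ the *Viterbi information* (Theorem 3.1).
2. If $I$ is the Fisher information, the kernel of $I-J_M$ consists exactly of the exponential tilts of the model (Theorem 5.1). So a functional can be estimated efficiently only if, to first order, it is a combination of letter probabilities. Those need no decoding at all.
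3. For $M\ge2K$, the matrix $J_M$ is invertible and the bound $J_M^{-1}$ is attained. The gap decays geometrically in $M$ but never vanishes (Theorem 5.2).
4. Tests between two models that use these data have a suboptimal error exponent, unless letter counts already determine the likelihood ratio up to a bounded factor (Theorem 5.3).

For additive Gaussian noise we prove the analogue of item 2 for estimating equations. The gap is uniform in the number of decoders combined (Theorem 6.1).

These results hold at every parameter value of the stated kind. They require no separation of the emissions, and no barriers or infinite alignments.

### 1.3. Previous related work

The asymptotic theory of alignments in [12] was extended in [13, 14, 15]. It concerns the existence and regenerativity of the limiting path. Merhav and Ephraim [16] compared the objective functions of VT and EM for high-dimensional emissions. Allahverdyan and Galstyan [1] compared the limits of the two estimators in a solvable model. We know of no earlier bound on what corrections of VT can achieve.

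Pachter and Sturmfels [18] observed that the Viterbi scores for all weights are encoded by the Newton polytope of the likelihood. In their language, we study the Fisher information of that polytope. We rely on the theorem of Izhakian and Merlet [9] that max-plus matrices of any fixed size satisfy a semigroup identity. Sizes two and three were treated earlier in [8, 20]. As noted in [9], such an identity gives words that max-plus automata of that size cannot separate. Our task is to show that the score function separates such words, in every non-tilt direction and at a cost linear in the sample size.

The passage to a Zariski closure is familiar from length spectrum rigidity [5]. Lemma 5.1 rests on the classical fact that a linear group satisfying a law is virtually solvable (see [21]). Preservation of local asymptotic normality under loss of information was studied by Le Cam and Yang [10].

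### 1.4. Organization of the rest of the paper

Section 2 defines the models and the Viterbi statistics. Section 3 constructs the Viterbi information, and Section 4 develops the algebraic tools. The main results are proved in Section 5 for finite alphabets and in Section 6 for Gaussian noise.

## 2. Viterbi statistics

### 2.1. The model

Let $K\ge2$, and let $Y_0,Y_1,\dots$ be stationary with marginal law $\pi$. We consider two classes of models.

* **(F)** The alphabet $\mathcal X$ is finite and all $f_l(a)$ are positive. The matrix $\mathbb P$ is irreducible and aperiodic, with a prescribed, possibly empty, set of zeros. The parameter $\psi$ consists of the free transition and emission probabilities.
* **(G)** $\mathcal X=\mathbb R$, $f_l$ is the $N(\theta_l,\sigma^2)$ density, $\mathbb P$ is positive, and $\psi=(\mathbb P,\theta_1,\dots,\theta_K,\sigma^2)$.

**Definition 2.1.** *The model is* non-degenerate *if $\det\mathbb P\neq0$ and $f_1,\dots,f_K$ are distinct.*

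The non-degenerate parameters form an open set $\Psi$, and we always assume $\psi\in\Psi$. Put
$$D(a)=\operatorname{diag}(f_l(a)),\qquad A(a)=\mathbb PD(a),\qquad A(x_{1:n})=A(x_1)\cdots A(x_n).$$
A word $x$, of length $|x|$, has likelihood $p(x)=\pi A(x)\mathbf 1$ and score $s(x)=\nabla_\psi\log p(x)$. Write $s_n=s(X_{1:n})$. The Fisher information is $I=\lim n^{-1}\operatorname{Cov}s_n$ [2, 3]. When a direction $h$ in parameter space is fixed, a dot denotes the derivative along $h$, and
$$r(x)=h\cdot s(x)=\dot p(x)/p(x).$$

Let $\tau$ be any function on $\mathcal X$ in case (F), and a polynomial of degree at most two in case (G). For small $\delta$, let $\lambda_\delta$ be the Perron root of $\mathbb P\operatorname{diag}(\int e^{\delta\tau}f_l)$. Let $R_\delta$ be the diagonal matrix formed from its right Perron vector, smoothly normalized. Then
$$A_\delta(a)=\lambda_\delta^{-1}e^{\delta\tau(a)}R_\delta^{-1}A(a)R_\delta \tag{2.1}$$
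defines a model $\psi_\delta$ of the same class, with emission densities proportional to $e^{\delta\tau}f_l$.

**Definition 2.2.** *The direction $h_\tau=\frac{d}{d\delta}\psi_\delta|_{\delta=0}$ is called a* tilt. *The linear space of all tilts is denoted by $\mathcal T$.*

Differentiating the likelihood of (2.1) gives, uniformly in $x$,
$$h_\tau\cdot s(x)=\sum_t\bigl(\tau(x_t)-E\tau(X_1)\bigr)+O(1). \tag{2.2}$$
Taking the covariance with $s_n$, we get
$$Ih_\tau=\nabla E\tau(X_1). \tag{2.3}$$

### 2.2. Decoders and passes

An *$M$-state decoder* is an array of weights $w_{ij}(a)\in\mathbb R\cup\{-\infty\}$, $1\le i,j\le M$. In case (F), the weights are arbitrary. In case (G), $w_{ij}(a)=\alpha_{ij}+\beta_{ij}a$, where $\alpha_{ij}$ may be $-\infty$. This includes all decoders of type (G), because the term $-a^2/2\sigma^2$ is common to all paths.

A path $y_{0:n}$ has weight
$$\sum_t w_{y_{t-1}y_t}(x_t)=w\cdot T(y,x),$$
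where $w$ is the vector of coefficients and $T(y,x)$ is the vector of *counts*. In case (F), $T$ lists how often each transition is used with each letter. In case (G), it lists how often each transition is used and the sum of the accompanying observations.

**Definition 2.3.** *A* pass *is specified by a decoder and end weights $b_i,b'_j\in\mathbb R\cup\{-\infty\}$. It returns the* Viterbi score
$$W(x)=\max_y\{b_{y_0}+w\cdot T(y,x)+b'_{y_n}\}$$
*and the count vector $T(x)$ of a maximizing path. In case of a tie, it returns the lexicographically largest count vector. If $W(x)=-\infty$, then $T(x)=0$.*

The convention on ties matters little for training. In case (F), for almost every $\psi$, equally likely admissible paths with the same first and last states have the same transition and emission counts.

Counts are derivatives of Viterbi scores. Put $w^{\delta,k}=w+\delta e_1+\dots+\delta^ke_k$. For small $\delta>0$, the selected path remains optimal under these perturbations. Hence, when $W$ is finite,
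$$T_k(x)=\lim_{\delta\downarrow0}\delta^{-k}\bigl(W(x;w^{\delta,k})-W(x;w^{\delta,k-1})\bigr), \tag{2.4}$$
and the quotients are bounded by $\max_y|T_k(y,x)|$.

In case (F), let $\mathcal D$ be a family of decoders that includes the one-state decoders, which count letters. Let $\mathcal D_M$ be the family of all decoders with at most $M$ states.

**Definition 2.4.** *Write $x\sim x'$ if every pass with a decoder in $\mathcal D$ returns the same output on $x$ and $x'$. Let $[x]$ be the class of $x$. A* $\mathcal D$-statistic *is any function of $[X_{1:n}]$.*

The pair $(W,T)$ is a lexicographic maximum of a vector that is additive along paths. So the classes of two words determine the class of their concatenation.

An algorithm that reads the sample only through passes computes a $\mathcal D$-statistic, however many passes it makes and however it chooses them. Thus VT and VA are $\mathcal D_{K+1}$-statistics, the extra state carrying $\pi$. The scores of the $N$ best alignments are covered by a larger $M$: run $N$ copies of a decoder and record which pairs of copies have differed. Independent randomization, as in simulated corrections, does not affect the lower bounds below.

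**Example 1 (Small noise).** Let $S=\mathcal X=\{1,2\}$ and $\mathbb P>0$. Suppose that $f_1(1)/f_2(1)$ and $f_2(2)/f_1(2)$ both exceed $(\max p_{ij}/\min p_{ij})^2$. Changing a state $y_t\ne x_t$ to $x_t$ then increases the joint likelihood, so the alignment equals the data. In this open region, VT always returns noiseless emissions, and the correction of VA restores the current ones. Hence VA never moves the emission parameters there, although the truth is an asymptotic fixed point.

## 3. The Viterbi information

### 3.1. Forgetting

For letters $a,b$ and a possibly empty word $z$, define
$$\phi(a)=\log p(a),\qquad \phi(azb)=\log\frac{p(azb)\,p(z)}{p(az)\,p(zb)}.$$
By telescoping,
$$\log p(x_{1:n})=\sum_{1\le t\le t'\le n}\phi(x_{t:t'}). \tag{3.1}$$
The next lemma collects standard mixing properties.

**Lemma 3.1.** *There are $C<\infty$ and $\rho<1$ with the following properties.*

(i) *In case (F), $|\phi(x)|+|\nabla\phi(x)|\le C\rho^{|x|}$. In case (G), the same holds with an additional factor $1+\sum x_t^4$.*

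(ii) *In case (F), $\mathbf P(Y_0=i,Y_n=j\mid X_{1:n})\ge1/C$ for large $n$. Conditioning further on $(Y_0,Y_n)$ changes the law of $Y_{t:t'}$ given $X_{1:n}$ by at most $C\rho^{\min(t,n-t')}$ in total variation.*

**Proof.** Choose $m$ with $\mathbb P^m>0$, taking $m=1$ in case (G). The projective diameter of a positive matrix is the largest logarithm of a cross-ratio of its entries. For products of $m$ matrices $A(a)$, it is bounded uniformly near $\psi$. By Birkhoff's contraction theorem [19, Chapter 3], the diameter of $A(z)$ is at most $C\rho^{|z|}$ for $|z|\ge m$. This bounds $|\phi(azb)|$ and gives the second claim of (ii). The first claim of (ii) holds because all entries of $A(x)$ are comparable when $|x|\ge2m$.

The likelihood is a sum of positive terms. Their logarithms have first and second derivatives of order $|x|$ in case (F), and of order $|x|+\sum x_t^2$ in case (G). Hence $\nabla^2\phi(x)=O(|x|^2)$, with the additional factor in case (G). Apply
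$$|\nabla\phi|\le C\bigl(\delta^{-1}\sup|\phi|+\delta\sup|\nabla^2\phi|\bigr),$$
where the suprema are over a neighbourhood of $\psi$ and $\delta$ is proportional to $\rho^{|x|/2}$. After enlarging $\rho$, this proves (i) for $|x|\ge m+2$. For shorter words the bound is immediate. $\square$

### 3.2. Local asymptotic normality

In case (F), the experiment of observing $[X_{1:n}]$ has score $s_n^{\mathcal D}=E(s_n\mid[X_{1:n}])$.

**Theorem 3.1.** *In case (F), for every family $\mathcal D$, the limit $J=\lim n^{-1}\operatorname{Cov}s_n^{\mathcal D}$ exists and $n^{-1/2}s_n^{\mathcal D}\Rightarrow N(0,J)$. If $\psi_n=\psi+O(n^{-1/2})$, then*
$$E_\psi\bigl|s_n^{\mathcal D}(\psi_n)-s_n^{\mathcal D}(\psi)+nJ(\psi_n-\psi)\bigr|=o(\sqrt n). \tag{3.2}$$
*In particular, the experiment is locally asymptotically normal with information $J$.*

**Proof.** Consider the experiment that reveals $Y$ at times $0,k,2k,\dots$ and $n$, together with the classes of the blocks of observations between these times. Let $s_{n,k}$ be its score. By the Markov property, $s_{n,k}$ is, up to $O_k(1)$, a sum of $\lfloor n/k\rfloor$ bounded stationary ergodic martingale differences. Denote their covariance by $kJ^{(k)}$.

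The block classes determine $[X_{1:n}]$, so $s_{n,n}$ is a conditional expectation of $s_{n,k}$. Hence
$$\limsup_n h^\top J^{(n)}h\le h^\top J^{(k)}h\qquad\text{for all }h,k.$$
It follows that $J^{(k)}$ converges to a matrix $J$, and that
$$n^{-1}E|s_{n,k}-s_{n,n}|^2\to\operatorname{tr}(J^{(k)}-J).$$
Write $U\approx V$ if $\lim_k\limsup_n n^{-1/2}\|U-V\|_2=0$. We have shown that $s_{n,k}\approx s_{n,n}$.

Next we remove the hidden end states. Write $s_{n,n}=\gamma_n(Y_0,[X_{1:n}],Y_n)$ and $\bar s=E(s_{n,k}\mid X_{1:n})$. By Lemma 3.1(ii),
$$s_{n,n}\approx E(s_{n,k}\mid X_{1:n},Y_0,Y_n)=\bar s+O_k(1).$$
Restricting to the event $Y_0=Y_n=1$ and using the same lemma gives
$$E|\gamma_n(1,[X_{1:n}],1)-\bar s|^2\le C\,E|s_{n,n}-\bar s|^2.$$
Thus $s_{n,k}\approx\gamma_n(1,[X_{1:n}],1)$. The best approximation of $s_{n,k}$ by a $\mathcal D$-statistic is $s_n^{\mathcal D}$, so $s_{n,k}\approx s_n^{\mathcal D}$. This proves convergence of the covariances. With the martingale central limit theorem, it also proves asymptotic normality.

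By Taylor's formula and the ergodic theorem,
$$s_{n,k}(\psi_n)\approx s_{n,k}(\psi)-nJ^{(k)}(\psi_n-\psi)\approx s_n^{\mathcal D}(\psi)-nJ(\psi_n-\psi).$$
The likelihood ratio of $(X_{1:n},Y_{0:n})$ between $\psi_n$ and $\psi$ has bounded moments of every real order, since each step contributes a factor $1+O(1/n)$. By Hölder's inequality, the last display therefore also holds in $L^{3/2}(\mathbf P_{\psi_n})$. Condition on $[X_{1:n}]$ under $\mathbf P_{\psi_n}$. The left side becomes $s_n^{\mathcal D}(\psi_n)$ and the right side is unchanged. A second use of Hölder's inequality gives (3.2).

Since the sequence $\psi_n$ is arbitrary, (3.2) is uniform over balls of radius $O(n^{-1/2})$. Integrating it along the segment from $\psi$ to $\psi_n$ gives the quadratic expansion of the log-likelihood ratio. $\square$

We write $J_M$ for $J$ when $\mathcal D=\mathcal D_M$. Clearly $0\le J_M\le I$, and
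$$h^\top(I-J_M)h=\lim_n n^{-1}E\operatorname{Var}\bigl(r(X_{1:n})\mid[X_{1:n}]\bigr). \tag{3.3}$$

## 4. The group of the forward recursion

This section applies to both (F) and (G). We use standard facts about complex linear algebraic groups [17]:

* Closed submonoids are subgroups.
* Homomorphisms have closed image, and bijective ones are isomorphisms.
* A connected group acting irreducibly is reductive with scalar centre, and its commutator subgroup is semisimple.
* Rational representations of reductive groups are completely reducible.

Let $G$ be the Zariski closure of $\{A(x)\}$ in $GL_K(\mathbb C)$. Let $G^\circ$ be its identity component and $H$ the commutator subgroup of $G^\circ$.

**Lemma 4.1.** *$G^\circ$ acts irreducibly on $\mathbb C^K$. Hence $H$ is semisimple and irreducible, and $G^\circ\subset\mathbb C^\times H$.*

**Proof.** The algebra spanned by the $A(x)$ contains $\mathbb P$, which is the sum or integral of the $A(a)$. It therefore contains $\mathbb P^{-1}$ and every $D(a)$. Since the $f_l$ are distinct, it contains all diagonal matrices. Since $\mathbb P$ is irreducible, it contains all matrices. So $G$ acts irreducibly, and by Clifford's theorem $\mathbb C^K$ is a direct sum of minimal $G^\circ$-invariant subspaces.

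Some power $B$ of a matrix $A(a)$ is positive and lies in $G^\circ$. Its Perron root is simple, so its Perron vector lies in one of these subspaces, say $V$. Any minimal invariant subspace that contains a positive vector also contains the Perron vector, as we see by iterating $B$. It therefore equals $V$. This applies to $A(a)V$ for every letter $a$. Thus $V$ is $G$-invariant, and $V=\mathbb C^K$. $\square$

Fix a direction $h$, and let $\varepsilon$ be a symbol with $\varepsilon^2=0$. The matrices $\hat A(x)=A(x)+\varepsilon\dot A(x)$ form a monoid $\Gamma$. Let $\hat G$ be its Zariski closure in $GL_K(\mathbb C[\varepsilon])\subset GL_{2K}(\mathbb C)$. Setting $\varepsilon=0$ maps $\hat G$ onto $G$.

**Lemma 4.2.** *If $h\notin\mathcal T$, then $\mathrm{Id}+\varepsilon B\in\hat G$ for some non-scalar matrix $B$.*

**Proof.** Suppose there is no such $B$. For $g+\varepsilon\dot g\in\hat G$, the class $b(g)$ of $\dot gg^{-1}$ modulo scalar matrices then depends only on $g$. It satisfies
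$$b(gg')=b(g)+g\,b(g')g^{-1}.$$
The graph of $b$ is a homomorphic image of $\hat G$ that projects bijectively onto $G$. Hence $b$ is a regular map. By complete reducibility, this cocycle is a coboundary: $b(g)=Q-gQg^{-1}$ modulo scalars, for some matrix $Q$. Thus there is a scalar function $\tau$ with
$$\dot A(a)=\tau(a)A(a)+QA(a)-A(a)Q. \tag{4.1}$$
Taking real parts, we may assume that $\tau$ and $Q$ are real. Multiplying by $A(a)^{-1}$ and taking traces shows that $K\tau(a)$ is the derivative of $\log|\det A(a)|$. In case (G), $\tau$ is therefore a polynomial of degree at most two.

By (2.1), the direction $h_\tau$ satisfies (4.1) with $\tau$ shifted by a constant and with another $Q$. Replace $h$ by $h-h_\tau$. Then (4.1) holds with $\tau$ constant, and it remains to show that $h=0$.

Summing or integrating (4.1) over $a$ gives $\dot{\mathbb P}=\tau\mathbb P+Q\mathbb P-\mathbb PQ$. Multiplying by $\pi$ on the left and $\mathbf 1$ on the right gives $\tau=0$. Since $D(a)=\mathbb P^{-1}A(a)$,
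$$\dot D(a)=QD(a)-D(a)Q.$$
The left side is diagonal and the right side has zero diagonal, so both vanish. As the $f_l$ are distinct, $Q$ is diagonal. Finally, $\dot{\mathbb P}\mathbf 1=0$ says that $Q\mathbf 1=\mathbb PQ\mathbf 1$. So $Q$ is scalar, $\dot{\mathbb P}=0$ and $h=0$. $\square$

We also need the score far from the ends of the sample. Fix a letter $o$. Let $\lambda$ be the Perron root of $A(o)$, and let $\mu,\nu$ be its positive left and right eigenvectors, normalized smoothly with $\mu\nu=1$. For $\hat g\in\hat G$, define
$$(\mu+\varepsilon\dot\mu)\,\hat g\,(\nu+\varepsilon\dot\nu)=Z(\hat g)+\varepsilon\dot Z(\hat g),\qquad r_\infty=\dot Z/Z.$$
The function $Z$ is positive on the dense subset $\Gamma$. The matrices $\lambda^{-m}A(o)^m$ converge to $\nu\mu$, together with their derivatives. Hence there are constants $k_m$ such that, locally uniformly in $x$,
$$r(o^mxo^m)-k_m\longrightarrow r_\infty(\hat A(x)). \tag{4.2}$$

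## 5. Finite alphabets

Throughout this section we are in case (F), and $\mathcal D=\mathcal D_M$.

### 5.1. Indistinguishable blocks

We use the following result.

**Theorem A** (Izhakian and Merlet [9, Theorems 1.1 and 3.7]). *For every $M$, there are distinct non-empty words $u,v$ in two variables such that $u(B,B')=v(B,B')$ for all $M\times M$ matrices $B,B'$ over the semiring $(\mathbb R\cup\{-\infty\},\max,+)$.*

The Viterbi scores with prescribed end states are the entries of the max-plus product of the matrices $w(x_t)$. By Theorem A and (2.4),
$$u(x,x')\sim v(x,x')\qquad\text{for all words }x,x'. \tag{5.1}$$

**Lemma 5.1.** *Let $\Gamma$ be a Zariski dense submonoid of a complex linear algebraic group $\mathbb G$. Let $F=F_1/F_0$, where $F_0,F_1$ are regular functions and $F_0$ has no zero on $\Gamma$. Suppose that*
$$F(g\,u(g_1,g_2)\,g')=F(g\,v(g_1,g_2)\,g')\qquad\text{for all }g,g',g_1,g_2\in\Gamma.$$
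*Then, for some $k\ge1$, every element $e$ of the $k$th derived subgroup $\mathbb L$ of $\mathbb G^\circ$ satisfies*
$$F_1(geg')F_0(gg')=F_1(gg')F_0(geg')\qquad\text{for all }g,g'\in\mathbb G. \tag{5.2}$$

**Proof.** Condition (5.2) says that $F(geg')=F(gg')$ as rational functions of $(g,g')$. The elements $e$ that satisfy it form a closed normal subgroup $\mathbb N$. After clearing denominators, the hypothesis extends from $\Gamma$ to $\mathbb G$ by density. Therefore $u(g_1,g_2)v(g_1,g_2)^{-1}\in\mathbb N$ for all $g_1,g_2\in\mathbb G$.

So $\mathbb G/\mathbb N$ satisfies the law $u=v$ and has no free subgroup of rank two. A connected non-solvable complex linear algebraic group contains $SL_2(\mathbb C)$ or $PSL_2(\mathbb C)$, and hence contains such a subgroup. The identity component of $\mathbb G/\mathbb N$ is therefore solvable. $\square$

**Lemma 5.2.** *If $h\notin\mathcal T$, there are $\delta>0$ and arbitrarily long words $z_0\sim z_1$ such that*
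$$r(xz_1x')-r(xz_0x')\ge\delta\qquad\text{for all words }x,x'. \tag{5.3}$$

**Proof.** Suppose that $r_\infty(\hat A(x))$ depends only on $[x]$. By (5.1), Lemma 5.1 applies to $r_\infty$ on $\hat G$. The group $\mathbb L$ is normal in $\hat G$. It maps onto $H$, since a semisimple connected group equals its commutator subgroup.

Let $\mathrm{Id}+\varepsilon B\in\hat G$ and $e\in H$. The commutator of a lift of $e$ in $\mathbb L$ with $\mathrm{Id}+\varepsilon B$ is
$$\mathrm{Id}+\varepsilon B'\in\mathbb L,\qquad B'=eBe^{-1}-B.$$
Inserting this element between $\hat g$ and $\hat g'$ leaves $Z$ unchanged and adds $\mu gB'g'\nu$ to $\dot Z$. By (5.2) and density, $\mu gB'g'\nu=0$ for all $g,g'\in G$. Irreducibility gives $B'=0$. Thus $B$ commutes with $H$ and is scalar by Schur's lemma. This contradicts Lemma 4.2.

Hence there are words $x^0\sim x^1$ with
$$r_\infty(\hat A(x^1))-r_\infty(\hat A(x^0))=3\delta>0.$$
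They have equal length, because they have the same letter counts. Put $z_i=o^mx^io^m$. By (4.2), $r(z_1)-r(z_0)\ge2\delta$ for large $m$.

By (3.1), embedding $z_0$ and $z_1$ in a common context changes this difference only through intervals that meet $x^i$ and leave $z_i$. Such intervals have length $\ell>m$, and there are at most $\ell+|x^0|$ of each length. By Lemma 3.1(i), their total contribution is less than $\delta$ when $m$ is large. $\square$

### 5.2. The loss of information

**Theorem 5.1.** *For every non-degenerate model of type (F) and every $M\ge1$, the Fisher information $I$ is invertible and*
$$\ker(I-J_M)=\mathcal T.$$

**Proof.** If $h\in\mathcal T$, then $r$ is within $O(1)$ of a function of the letter counts, by (2.2). So (3.3) vanishes.

Let $h\notin\mathcal T$. Take $z_0,z_1$ from Lemma 5.2, of a length $N$ for which $\mathbb P^N>0$. Cut the sample into consecutive blocks of length $N$, and *mark* those equal to $z_0$ or $z_1$. Let $\mathcal F$ be generated by the hidden states at the block boundaries, the positions of the marked blocks, and all observations outside the marked blocks. Since $z_0\sim z_1$, the class $[X_{1:n}]$ is $\mathcal F$-measurable.

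Given $\mathcal F$, the marked blocks are independent. One with boundary states $i,j$ equals $z_1$ with probability
$$\frac{A(z_1)_{ij}}{A(z_0)_{ij}+A(z_1)_{ij}}\in[\eta,1-\eta],$$
where $\eta>0$ is a constant. Reveal the marked blocks one at a time, and consider the Doob martingale of $r(X_{1:n})$. By independence and (5.3), each increment takes, given the past, two values at least $\delta$ apart. If there are $k_n$ marked blocks, then
$$\operatorname{Var}(r(X_{1:n})\mid\mathcal F)\ge\eta(1-\eta)\delta^2k_n.$$
Conditioning on less can only increase the expected conditional variance. So (3.3) gives
$$h^\top(I-J_M)h\ge\eta(1-\eta)\delta^2\,\frac{p(z_0)+p(z_1)}{N}>0.$$

Finally, suppose that $Ih=0$. Then $(I-J_M)h=0$, so $h=h_\tau$ for some $\tau$. By (2.2) and conditioning on $Y$,
$$0=\lim n^{-1}\operatorname{Var}\sum_{t\le n}\tau(X_t)\ge E\operatorname{Var}(\tau(X_1)\mid Y_1).$$
Hence $\tau$ is constant and $h=0$. $\square$

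**Corollary 5.1.** *Let $\kappa$ be a smooth real function on $\Psi$ whose gradient at $\psi$ is not in the span of $\{\nabla p(a):a\in\mathcal X\}$. For every $M$ there is $c>0$ such that every regular sequence of $\mathcal D_M$-estimators of $\kappa$ has asymptotic variance at least*
$$(1+c)\,\nabla\kappa^\top I^{-1}\nabla\kappa.$$
*Without regularity, the same bound holds for the local asymptotic minimax quadratic risk. The hypothesis is satisfied by every free transition probability and every emission probability.*

**Proof.** By (2.3), $h=I^{-1}\nabla\kappa$ is not a tilt. By Theorem 3.1, the convolution and local minimax theorems [23, Section 3.11] apply to the line through $\psi$ in direction $h$. They give the lower bound
$$\frac{(h\cdot\nabla\kappa)^2}{h^\top J_Mh}=\frac{h^\top Ih}{h^\top J_Mh}\;\nabla\kappa^\top I^{-1}\nabla\kappa,$$
read as $+\infty$ if the denominator vanishes. The ratio on the right exceeds one by Theorem 5.1.

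Let $\kappa$ be a single free probability, and suppose that $\nabla\kappa=\nabla\sum_l\pi_l\sum_a\tau(a)f_l(a)$. Since $K\ge2$, there is an $f_l$ on which $\kappa$ does not depend. Varying this $f_l$ shows that $\tau$ is constant. Then $\nabla\kappa=0$, a contradiction. $\square$

### 5.3. Attaining the bound

**Theorem 5.2.** *There is $\rho<1$ with $I-J_M=O(\rho^M)$. If $M\ge2K$, then $J_M$ is invertible. In that case, let the parameter range over a compact subset of $\Psi$ on which it is determined by the law of $X$. Then there are $\mathcal D_M$-estimators $\hat\psi_n$ that are regular at every interior point and satisfy*
$$\sqrt n(\hat\psi_n-\psi)\Rightarrow N(0,J_M^{-1}).$$

**Proof.** Let $z$ be a word with $|z|<M$. Consider the automaton whose state is the length of the longest prefix of $z$ that is a suffix of the input. Give weight $1$ to its moves into state $|z|$, weight $0$ to its other moves, and weight $-\infty$ to all remaining transitions. Started at $0$, its Viterbi score is the number $N_z$ of occurrences of $z$. So $N_z$ is a $\mathcal D_M$-statistic.

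In the gradient of (3.1), the terms of length less than $M$ therefore sum to a $\mathcal D_M$-statistic. By Lemma 3.1(i) and geometric mixing, the sum of the terms of length $\ell$ has standard deviation $O(\rho^\ell\sqrt{n\ell})$. Summing over $\ell\ge M$ and using (3.3) proves the first claim.

Let $M\ge2K$ and $J_Mh=0$. Since $\operatorname{Var}N_z=O(n)$,
$$\dot p(z)=\lim n^{-1}\operatorname{Cov}(h\cdot s_n^{\mathcal D},N_z)=0\qquad\text{for }|z|\le2K-1.$$
We now use a classical dimension argument (cf. [6]). The number $\dot p(z)$ is a linear function of the vector $(\pi+\varepsilon\dot\pi)\hat A(z)\in\mathbb R^{2K}$. The span of these vectors over $|z|\le m$ grows strictly with $m$ until it stabilizes, so it has stabilized by $m=2K-1$. Thus $\dot p$ vanishes on all words. Hence $Ih=0$, and $h=0$.

This also shows that $\psi\mapsto(p(z))_{|z|\le2K-1}$ is an immersion. The same argument, applied to a difference of two likelihoods, shows that this vector determines the law of $X$. The least squares fit to the frequencies $N_z/n$ is therefore $\sqrt n$-consistent.

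Round this fit to a point $\tilde\psi$ of a grid of mesh $n^{-1/2}$, and apply Le Cam's one-step construction [22, Section 5.7]:
$$\hat Je_j=n^{-1/2}\bigl(s_n^{\mathcal D}(\tilde\psi)-s_n^{\mathcal D}(\tilde\psi+n^{-1/2}e_j)\bigr),\qquad \hat\psi_n=\tilde\psi+(n\hat J)^{-1}s_n^{\mathcal D}(\tilde\psi).$$
Put $\hat\psi_n=\tilde\psi$ if this is undefined. With probability arbitrarily close to one, $\tilde\psi$ takes one of boundedly many values. So (3.2) holds in probability at these random points. It gives $\hat J\to J_M$ and
$$\sqrt n(\hat\psi_n-\psi)=J_M^{-1}n^{-1/2}s_n^{\mathcal D}(\psi)+o_P(1).$$
Regularity follows from Le Cam's third lemma. $\square$

### 5.4. Recognition

Viterbi scores are also used to decide which of two models produced the data. Let $p,p'$ be non-degenerate models of type (F) on the same alphabet, possibly with different numbers of states. By (3.1) and the ergodic theorem, $n^{-1}\log(p/p')(X_{1:n})$ converges under $p$, almost surely and in mean, to a constant $\mathrm{KL}$. By Stein's lemma, likelihood ratio tests of $p$ against $p'$ achieve type II error $e^{-n\mathrm{KL}+o(n)}$ with level tending to zero.

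**Theorem 5.3.** *Suppose that $\log(p'/p)(x)-\sum_t\tau(x_t)$ is unbounded for every function $\tau$. For every $M$ there is $c>0$ such that all $\mathcal D_M$-tests with level tending to zero have type II error at least $e^{-n(\mathrm{KL}-c)}$ for large $n$.*

**Proof.** Let $\mathbb G$ be the Zariski closure of the pairs $(A(x),A'(x))$, and put $F(g,g')=\mu'g'\nu'/\mu g\nu$. Suppose that $F(A(x),A'(x))$ depends only on $[x]$.

Lemmas 5.1 and 4.1 then give a normal subgroup $\mathbb L$ that acts irreducibly in both factors, with $\mu'e'\nu'=\mu e\nu$ for all $(e,e')\in\mathbb L$. Irreducible representations with a common non-zero matrix coefficient are equivalent. So $e'=QeQ^{-1}$ on $\mathbb L$, for some invertible $Q$. By normality and Schur's lemma,
$$A'(a)=\chi(a)\,QA(a)Q^{-1}$$
for non-zero scalars $\chi(a)$. Now $p(x)$ is comparable to $\|A(x)\|$, and $p'(x)$ to $\|A'(x)\|$. Hence $\tau=\log|\chi|$ violates the hypothesis.

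So $F$ separates two equivalent words. The last two paragraphs of the proof of Lemma 5.2 then give (5.3) for $r=\log(p'/p)$, which we use from here on.

Take $\mathcal F$ and the martingale from the proof of Theorem 5.1. Each increment $d$ is centred and takes two values at least $\delta$ apart, with probabilities at least $\eta$. Hence $E(e^d\mid\text{past})\ge e^{c_1}$ for a constant $c_1>0$, and
$$\log E(e^r\mid\mathcal F)\ge E(r\mid\mathcal F)+c_1k_n.$$
The likelihood ratio of $[X_{1:n}]$ is $E(e^r\mid[X_{1:n}])$. By Jensen's inequality, the divergence between the two laws of $[X_{1:n}]$ is at most
$$-Er-c_1Ek_n=n(\mathrm{KL}-c_2)+o(n),\qquad c_2>0.$$
For a test with errors $\alpha,\beta$, data processing bounds $(1-\alpha)\log(1/\beta)$ by this divergence plus $\log2$. $\square$

## 6. Gaussian noise

We now turn to case (G). Exact repetitions have probability zero, so (5.1) is of no use. We replace it by a differential identity, which applies to estimating equations.

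Fix $M$. Let $\mathcal L_n$ be the linear span of the sums $\sum_t q(X_t)$, with $q(X_1)$ square integrable, and of the Viterbi scores and counts of all $M$-state passes with finite score. An element of $\mathcal L_n$ may involve any number of passes, chosen differently for each $n$.

**Example 2 (Mixtures).** Suppose $p_{ij}=\pi_j$, so that the model is degenerate. Add independent standard Gumbel variables to the $K$ numbers $\log\pi_j$, once for the whole sample, and decode. By the Gumbel-max identity (see [7]), $x_t$ is assigned to state $j$ with exactly its posterior probability. So the E-step of EM is an average of Viterbi counts, and the score lies in the $L^2$-closure of $\mathcal L_n$ for $M=K$. Theorem 6.1 shows that this fails for every non-degenerate HMM.

### 6.1. A differential identity for alignments

Given sites $t_1<\dots<t_N$ in a block $z\in\mathbb R^L$, put
$$\mathcal V=\prod_{i<j}\Bigl(\frac{\partial}{\partial z_{t_i}}-\frac{\partial}{\partial z_{t_j}}\Bigr).$$

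**Lemma 6.1.** *There is $N=N(M)\ge3$ such that, for every $L\ge N$, some open box $U\subset\mathbb R^L$ has the following property. For any $N$ sites, any words $x,x'$ and any $F\in\mathcal L_{|x|+L+|x'|}$, we have $\mathcal VF(xzx')=0$ on $U$ in the sense of distributions.*

**Proof.** Let $m=M^2$, and index the transitions of a decoder by $e$. The weights of two admissible paths across the block differ by
$$k\cdot\alpha+\sum_{t=1}^Lb_tz_t. \tag{6.1}$$
Here $k$ is an integer vector with $|k_e|\le L$, indexed by the transitions of finite weight. Each $b_t$ is one of at most $m^2$ differences $\beta_e-\beta_{e'}$.

List the possible vectors $k$ in increasing order of $|k\cdot\alpha|$, and retain those outside the span of their predecessors. At most $m$ are retained. Every $k$ is a combination of retained vectors listed no later than itself, with coefficients bounded in terms of $L$ and $M$. Hence the non-zero values $|k\cdot\alpha|$ lie in at most $m$ intervals $[a_i,Ca_i]$, where $a_i>0$ and $C$ depends only on $L$ and $M$.

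Fix $\Lambda>\max(C,L+2)$ and set
$$U=\prod_{t=1}^L\bigl(\Lambda^{10^t},2\Lambda^{10^t}\bigr).$$
This box does not depend on the decoder. Call the numbers $10^t+\log_\Lambda|b|$, for non-zero differences $b$, the *levels* of site $t$. Call the numbers $\log_\Lambda a_i$ the levels of the constant. On $U$, the base-$\Lambda$ logarithm of the modulus of a non-zero term in (6.1) exceeds its level by a number in $[0,1]$.

Call a site *resonant* if one of its levels is within $2$ of a level of another site or of the constant. The numbers $10^t-10^{t'}$, $t\ne t'$, are distinct multiples of $10$. So each ordered pair $(b,b')$, and each pair $(b,a_i)$, accounts for at most one resonant site. There are thus at most $R=m^4+m^3$ resonant sites, whatever the value of $L$.

Say that two paths across the block have the same *type* if they have the same end states and use the same transitions at the resonant sites. For such paths, the non-zero terms of (6.1) have levels more than $2$ apart. If there are any, the one of highest level dominates the sum of the others throughout $U$. Hence each type has a single path that is optimal within that type on all of $U$.

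It follows that $W(xzx')$ is, on $U$, a maximum of at most $m^{R+1}$ affine functions of $z$. Their slopes belong to $\{\beta_e\}$. Take $N=2+m^{m^{R+1}}$. Among any $N$ sites there are then two, $t$ and $t'$, whose slopes agree in every one of these functions. So $(\partial_t-\partial_{t'})W=0$ on $U$, and $\mathcal VW=0$.

For counts, the claim follows from (2.4) by dominated convergence. Finally, $\mathcal V$ annihilates every function of a single coordinate, because $N\ge3$. $\square$

### 6.2. The score violates the identity

**Lemma 6.2.** *Let $h\notin\mathcal T$ and $N\ge2$. For some $L$ and some $N$ sites, $\mathcal Vr_\infty(\hat A(z))$ is not identically zero on $\mathbb R^L$.*

**Proof.** Suppose the contrary. With $\mathcal V$ acting on $a_1,\dots,a_N$, we then have
$$\mathcal Vr_\infty\bigl(\hat g_0\hat A(a_1)\hat g_1\cdots\hat A(a_N)\hat g_N\bigr)=0$$
for all $\hat g_i\in\Gamma$. After multiplication by a power of $Z$, this is polynomial in the $\hat g_i$. It therefore holds for all $\hat g_i\in\hat G$, wherever $Z\ne0$.

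Let $\mathrm{Id}+\varepsilon B\in\hat G$. Let $g\in H$ have a lift $\hat g$, and put $q=g\nu$. Replace $\hat g_N$ by $\hat g_N(\mathrm{Id}+\varepsilon B)\hat g$ and by $\hat g_N\hat g$, and subtract. With $\Phi(y)=yBq/yq$, a function on the projective space of row vectors, we get
$$\mathcal V\Phi\bigl(\mu g_0A(a_1)g_1\cdots A(a_N)g_N\bigr)=0\qquad\text{for all }g_i\in G.$$

The matrix $A(a)$ is a scalar multiple of $A(0)e^{a\Theta}$, where $\Theta=\operatorname{diag}(\theta_l/\sigma^2)$. In particular, $\Theta\in\mathbb C\,\mathrm{Id}\oplus\mathfrak h$, where $\mathfrak h$ is the Lie algebra of $H$. Let $\mathcal O$ be the projective orbit of $\mu$ under $H$. A suitable choice of the $g_i$ gives, wherever the denominator is non-zero,
$$\mathcal V\Phi\bigl(ye^{a_1\Theta_1}\cdots e^{a_N\Theta_N}\bigr)=0 \tag{6.2}$$
for every $y\in\mathcal O$ and all $H$-conjugates $\Theta_1,\dots,\Theta_N$ of $\Theta$.

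The orbit $\mathcal O$ is closed. Indeed, $H$ has some closed projective orbit, and by Lemma 4.1 this orbit is $G^\circ$-invariant and spans the space. It therefore contains a point $y$ with $y\nu\ne0$. The powers of $A(o)$ that lie in $G^\circ$ carry $y$ to $\mu$ in the limit. Thus $\mathcal O$ is a connected projective manifold, and it spans the space.

We claim that $\Phi$ is constant on $\mathcal O$. Otherwise it has a pole along a hypersurface. Near a generic point $y$ of this hypersurface, the denominator vanishes exactly on $\{\zeta=0\}$, for a local coordinate $\zeta$. There
$$\Phi=\Phi_0/\zeta^k,\qquad k\ge1,$$
with $\Phi_0$ holomorphic and $\Phi_0(y)\ne0$. The linear form
$$\omega(Q)=\frac{d}{da}\zeta(ye^{aQ})\Big|_{a=0}$$
vanishes on scalar matrices. It is non-zero on $\mathfrak h$, because $H$ acts transitively on $\mathcal O$.

The conjugates of the traceless part of $\Theta$ span an ideal of $\mathfrak h$. The complementary ideal commutes with $\Theta$. As the $\theta_l$ are distinct, it consists of diagonal matrices, so it is abelian and hence zero. The conjugates therefore span $\mathfrak h$. If $\omega$ were constant on the conjugates of $\Theta$, differentiation would show that it vanishes on $[\mathfrak h,\mathfrak h]=\mathfrak h$. So it is not constant there. Since $H$ is connected, we can choose $\Theta_1,\dots,\Theta_N$ with distinct values $\omega(\Theta_i)$.

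Put $d=N(N-1)/2$. Multiply (6.2) by $\zeta(ye^{a_1\Theta_1}\cdots e^{a_N\Theta_N})^{k+d}$, and let $a\to0$ through points where this factor is non-zero. The only surviving term is the one in which every derivative raises the order of the pole. It equals
$$(-1)^d\,k(k+1)\cdots(k+d-1)\,\Phi_0(y)\prod_{i<j}\bigl(\omega(\Theta_i)-\omega(\Theta_j)\bigr)\ne0.$$
This contradicts (6.2) and proves the claim.

Since $\mathcal O$ spans the space, $q$ is an eigenvector of $B$. This holds for every $q$ in the connected spanning set $H\nu$, so $B$ is scalar. That contradicts Lemma 4.2. $\square$

### 6.3. Estimating equations

**Theorem 6.1.** *For every non-degenerate model of type (G) and every $M$,*
$$\liminf_{n\to\infty}\ \frac1n\inf_{F\in\mathcal L_n}E(h\cdot s_n-F)^2>0$$
*if and only if $h\notin\mathcal T$.*

**Proof.** For tilts, the infimum is $O(1)$ by (2.2).

Let $h\notin\mathcal T$. Take $N$ from Lemma 6.1, then $L$ and the sites from Lemma 6.2, and then the box $U$. The function $\mathcal Vr_\infty(\hat A(z))$ is real analytic, so it does not vanish identically on $U$. Choose $\chi\in C_c^\infty(U)$ with
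$$\int r_\infty(\hat A(z))\,\mathcal V\chi(z)\,dz=3.$$
Note that $\int\mathcal V\chi=0$. On blocks of length $L'=L+2m$, define
$$\xi(bzb')=\eta(b)\,\mathcal V\chi(z)\,\eta(b'),$$
where $\eta$ is a bounded probability density on $\mathbb R^m$ supported within distance one of $o^m$. By (4.2), $\int\xi r\ge2$ if $m$ is large and the support of $\eta$ is then taken small enough.

Place this block anywhere in the sample, with the other observations drawn from the model. In (3.1), the intervals that miss $z$ contribute nothing to the integral against $\xi$. By Lemma 3.1(i), those that meet $z$ and leave the block contribute in expectation at most
$$C\sum_{\ell>m}\ell(\ell+L)\rho^\ell,$$
with $C$ independent of $m$ and $\eta$. Fix $m$ so large that this is below one. Then the expected integral of $\xi$ against $r$ of the whole sample is at least one.

Cut the sample into blocks $X^{(i)}$ of length $L'$, and put
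$$\Xi=\sum_{i\le n/L'}\frac{\xi(X^{(i)})}{p\bigl(X^{(i)}\mid Y_{(i-1)L'},Y_{iL'}\bigr)}.$$
The terms are bounded. Given the boundary states, they are independent and centred. Hence $E\Xi^2=O(n)$ and $E\Xi^4=O(n^2)$.

By the Markov property, the expectation of the $i$th term times a function of the sample is the expected integral of that function against $\xi$ over block $i$. Lemma 6.1 and the choice of $m$ give
$$E(\Xi F)=0\quad\text{for all }F\in\mathcal L_n,\qquad E(\Xi\;h\cdot s_n)\ge\lfloor n/L'\rfloor. \tag{6.3}$$
The Cauchy–Schwarz inequality completes the proof. $\square$

As in Theorem 5.1, it follows that $I$ is invertible. Consider an estimator of a smooth functional $\kappa$ with an expansion
$$\hat\kappa_n-\kappa(\psi)=F_n/n+o_P(n^{-1/2}),\qquad F_n\in\mathcal L_n,\quad EF_n^2=O(n). \tag{6.4}$$
This is the form obtained by linearizing estimating equations built from Viterbi counts, such as the fixed point equation of VA. The estimator is *efficient* if it also has the expansion of the MLE, in which $F_n$ is replaced by $h\cdot s_n$ with $h=I^{-1}\nabla\kappa$.

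**Corollary 6.1.** *An estimator satisfying (6.4) can be efficient only if $\nabla\kappa$ is a linear combination of $\nabla EX_1$ and $\nabla EX_1^2$. This excludes each of $p_{ij}$, $\theta_l$ and $\sigma^2$.*

**Proof.** For an efficient estimator, $n^{-1/2}(F_n-h\cdot s_n)$ tends to zero in probability and is bounded in $L^2$. So it tends to zero in $L^{4/3}$. If $h\notin\mathcal T$, Hölder's inequality and $E\Xi^4=O(n^2)$ contradict (6.3). Thus $h\in\mathcal T$, and (2.3) gives the first claim.

The derivatives of $c_1EX_1+c_2EX_1^2$ with respect to $\theta_l$ and $\sigma^2$ are $\pi_l(c_1+2c_2\theta_l)$ and $c_2$. For the listed functionals, at least two of these $K+1$ numbers vanish. This forces $c_1=c_2=0$, whereas $\nabla\kappa\ne0$. $\square$

## 7. Conclusion

For non-degenerate HMMs on a finite alphabet, the precision available from Viterbi scores and counts is described by the matrix $J_M$. Decoders with $2K$ states give $\sqrt n$-consistent estimators, but no bounded number of states gives an efficient estimator of any free transition or emission probability. Under Gaussian noise, the same obstruction holds for estimating equations. The obstruction is absent for mixtures, so it comes from the dependence in the hidden chain.

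Our lower bounds on the gap are not explicit and may be very small, which is compatible with the good simulation results reported for VA. The estimator of Theorem 5.2 shows that the bound is sharp, and we make no claim about its computational cost. We have not treated procedures that extract additional information from other tie-breaking rules. Computing $J_M$ for specific models remains open.
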